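# The Welfare–Veto Frontier in Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional veto core gives every coalition of agents a guarantee on the rank of a jointly trained model. Efficient algorithms can find a model in the approximate core, but they make no promise about its welfare relative to the best core model. We determine what can be promised. For nonnegative linear utilities on a polytope and any $\tau\in(0,1]$, we give a randomized polynomial-time algorithm that attains a $\tau$ fraction of the best welfare in the core while granting every coalition an $e^{-\tau}$ fraction of its veto power. Unless $\mathsf{NP}=\mathsf{RP}$, no constant pair beyond this curve is attainable, even on a simplex. For general concave utilities in dimension $d$ and any constant fraction of veto power below one, a welfare ratio of $\Omega(1/d)$ is attainable, while $d^{-1+\varepsilon}$ is not unless $\mathsf{NP}=\mathsf{RP}$. Finally, for least-squares losses on a centrally symmetric convex model set, one convex program gives a $1-\varepsilon$ fraction of the best welfare in the core with an $\Omega(\varepsilon)$ fraction of veto power, in any dimension.

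## 1. Introduction

In federated learning (FL), agents with different data train one model, and that model may serve some of them far better than others. Chaudhury et al. (2024) proposed to protect agents through the *proportional veto core (PVC)* of Moulin (1981). A model is in the PVC if no coalition holding an $\alpha$ fraction of the agents unanimously prefers more than a $1-\alpha$ fraction of all models to it. Such models exist, up to an arbitrarily small slack, under very mild assumptions.

Membership in the core is only half of the goal, since the model should also be good. Accordingly, Chaudhury et al. (2024) aim for a core model with high utilitarian welfare. They discuss this problem for linear utilities on a polytope and leave richer utilities open.

The welfare requirement changes the problem. A model in the approximate core can be found by comparing a few random models (Chooi et al., 2026). In high dimension, however, good models can occupy an exponentially small volume, and random samples miss them. One has to optimize, and the core is not convex even when utilities are linear. This leads to our question:

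*How much of the best welfare in the core can an efficient algorithm secure, and how much veto power must it give up in return?*

**Our approach.** A model lies in the core when the model set can be divided into equal shares, one per agent, so that each agent weakly prefers the model to *everything* in its share. We ask only that each agent prefer it to the *average* of its share. This makes the problem convex.

At first the relaxation seems to destroy all rank guarantees, as an average says little about a quantile. For linear utilities, duality restores them. The shares can be chosen to be convex cells, and within a convex cell the average of a linear function has rank at least $1/e$. The same division also yields a model that every agent ranks at or above its entire share. Mixing the two models traces out a curve, which turns out to be optimal.

**Our results.** Call a model *$c$-stable* if every coalition retains a $c$ fraction of its veto power. Call it a *$(\tau,c)$-approximation* if it also has a $\tau$ fraction of the best welfare in the exact core. Utilities take values in $[0,1]$, and all impossibility results assume $\mathsf{NP}\ne\mathsf{RP}$.

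Our main result (Theorem 1) concerns linear utilities on a polytope, which arise when agents choose a lottery over base models or a policy in a Markov decision process. For constants $\tau$ and $c$, a $(\tau,c)$-approximation can be found in randomized polynomial time **if and only if $c\le e^{-\tau}$**. At one end of the curve, we match the best welfare in the core and keep $1/e$ of all veto power. At the other end, we find a model in the $\varepsilon$-PVC with an $\varepsilon$ fraction of that welfare. Neither guarantee depends on the dimension or on the number of agents.

We then turn to convex losses. In general, the best attainable welfare ratio is $d^{-1+o(1)}$ for every constant $c\in(0,1)$, and hinge losses already cause the hardness (Theorem 2). On centrally symmetric model sets, least-squares losses admit $(1-\varepsilon,\Omega(\varepsilon))$-approximations. So do smooth, strongly convex losses of bounded condition number (Theorem 3).

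### 1.1. Related work

Chaudhury et al. (2022) introduced core stability to FL, and Chaudhury et al. (2024) replaced it with the PVC. For linear utilities, the latter paper lets agents delete their worst models in turn and returns a survivor. Alamdari et al. (2024) return the survivor of highest welfare. The discussion in Chaudhury et al. (2024) describes the procedure as a fully polynomial randomized scheme for a welfare-optimal PVC-stable model. Theorem 1 shows that this cannot mean optimality over the whole core unless $\mathsf{NP}=\mathsf{RP}$. Chooi et al. (2026) find an approximate core element for arbitrary preferences from $\tilde O(1/\varepsilon^2)$ samples, with no welfare guarantee.

We build on several known ideas. The description of the core by flows and matchings is due to Ianovski & Kondratev (2021) and Kizilkaya & Kempe (2023). Replacing quantile constraints by tail averages is standard in stochastic programming (Dentcheva & Ruszczyński, 2004; Nemirovski & Shapiro, 2006). That optimal assignments have convex cells is familiar from Aurenhammer et al. (1998).

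Alamdari et al. (2024) apply the inequality of Grünbaum (1960) to show that the centroid has rank at least $1/e$ for every agent with a linear utility. Huang et al. (2019) prove the corresponding bound for the centroid of a single subset. We need a bound for many shares at once, one that adds up over the members of a coalition. Our reduction uses Label Cover together with the long-code idea of ranging over all functions on a label set (Bellare et al., 1998).

## 2. Theoretical Guarantees

There are $n$ agents and a convex body $P\subseteq\mathbb R^d$ of models, with uniform probability measure $\lambda$. Agent $i$ has a continuous concave utility $u_i:P\to[0,1]$. The welfare of a model is $W(\theta)=\sum_i u_i(\theta)$. We use "linear" to include affine functions.

In statements about running time, $P$ is a rational polytope given by inequalities. Linear utilities are given by rational coefficients, and other utilities can be evaluated in polynomial time. A *simplex* has $d+1$ vertices and is described in barycentric coordinates.

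### 2.1. Definition of Approximate Stability

For a nonempty coalition $T\subseteq[n]$, let
$$L_T(\theta)=\{a\in P:\ u_i(a)\le u_i(\theta)\text{ for some }i\in T\}.$$
Its complement consists of the models that all members of $T$ strictly prefer to $\theta$.

**Definition 1** (Stability). For $c\in(0,1]$, a model $\theta$ is *$c$-stable* if $\lambda(L_T(\theta))\ge c|T|/n$ for every coalition $T$. The *proportional veto core* is the set of $1$-stable models.

The $\varepsilon$-PVC instead requires $\lambda(L_T(\theta))>|T|/n-\varepsilon$. Thus a $c$-stable model is in the $\varepsilon$-PVC for every $\varepsilon>1-c$, and a model in the $\varepsilon$-PVC is $(1-n\varepsilon)$-stable. We use strict improvements, as do Alamdari et al. (2024) and Chooi et al. (2026). Chaudhury et al. (2024) use Pareto improvements, which gives the same notion for nonconstant linear utilities.

The set of $c$-stable models is closed by Fatou's lemma. It is nonempty for $c<1$, because the $\varepsilon$-PVC is nonempty for every $\varepsilon>0$ (Chooi et al., 2026, Proposition 3.1). By compactness the core is nonempty, and we let $\mathrm{OPT}$ be its largest welfare.

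**Definition 2** (Approximation). A model $\theta$ is a *$(\tau,c)$-approximation* if it is $c$-stable and $W(\theta)\ge\tau\cdot\mathrm{OPT}$.

### 2.2. Obstacles to High Welfare

The first example explains the choice of benchmark, and shows why sampling alone is not enough.

**Example 1.** Let $P$ be a simplex and $z$ one of its coordinates, so that $\lambda(z\ge t)=(1-t)^d$. Take two agents with $u_1=z$ and $u_2=(1-z)/d$. The veto of agent 2 forces $z\le\ln(2/c)/d$ in any $c$-stable model. For constant $c$, every such model has welfare $O(1/d)$, while the unconstrained maximum is $1$.

If instead all agents have utility $z$, then $\mathrm{OPT}=n$. Yet the best of $m\ge2$ random models has expected welfare $O(n\log m/d)$.

The second example shows that the core is far from convex.

**Example 2.** Let $P$ be a simplex whose coordinates include $z,y_1,\dots,y_k$, and let $\rho_j=\ln(k/j)$ for $j\in[k]$. Agent $i\in[k]$ has loss $dz+\sum_a y_a\rho_{i+a}$, with indices taken modulo $k$. Agent $k+1$ has utility $\sum_a y_a$. Rescaling into $[0,1]$ does not affect stability.

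At a vertex $y_a=1$, agent $k+1$ is at its maximum. Among any $j$ other agents, one has loss at most $\rho_j$. That agent does not prefer any model with $dz\ge\rho_j$, and these models have measure at least $j/(k+1)$ for large $d$. So all $k$ vertices are in the core.

At the average of these vertices, each agent in $[k]$ has loss $\bar\rho=\frac1k\ln(k^k/k!)$. As $d\to\infty$, the measure of $L_{[k]}$ tends to $e^{-\bar\rho}$, and this tends to $1/e$ as $k\to\infty$.

### 2.3. The Welfare–Veto Frontier

The following is our main result.

**Theorem 1.** *Suppose that utilities are linear, and let $\tau\in(0,1]$ be rational.*

1. *There is an algorithm that returns a $(\tau,e^{-\tau})$-approximation with probability at least $1-\delta$, in time polynomial in the input size, $1/\tau$ and $\log(1/\delta)$.*
2. *Fix $\tau$ and $c>e^{-\tau}$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm returns a $(\tau,c)$-approximation with probability at least $2/3$, even when $P$ is a simplex.*

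A fully polynomial scheme for a welfare-optimal model in the $\varepsilon$-PVC, run with $\varepsilon=1/(4n)$, would give a $(3/4,3/4)$-approximation. Part 2 rules this out.

The proof of part 1 also shows that model averaging approximately preserves stability. The constant is tight by Example 2.

**Corollary 1.** *For linear utilities, every convex combination of core models is $1/e$-stable.*

For general convex losses, the welfare ratio must depend on the dimension.

**Theorem 2.** *Suppose that utilities are concave, and fix $c\in(0,1)$ and $\varepsilon\in(0,1)$.*

1. *A $\left(\frac{1-c}{4d},c\right)$-approximation can be found with high probability in polynomial time.*
2. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm returns a $(d^{-1+\varepsilon},c)$-approximation with probability at least $2/3$. This holds even when $P$ is a simplex and each utility is the minimum of two linear functions.*

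Next, suppose that $P=-P$, as for a ball or a box. Write $\ell_i(a)=u_i(0)-u_i(a)$. For $\kappa\ge1$, we say that utilities have *$\kappa$-quadratic growth* if
$$\ell_i(ka)\le\kappa k^2\max\{\ell_i(a),\ell_i(-a)\}\qquad\text{whenever }k\ge1\text{ and }ka\in P.$$

If $\ell_i(a)=\langle v,a\rangle+Q(a)$ for a positive semidefinite quadratic form $Q$, the maximum equals $|\langle v,a\rangle|+Q(a)$. Hence least-squares losses have $\kappa=1$, however ill-conditioned they are.

If $\ell_i$ is $\mu$-strongly convex and $\kappa\mu$-smooth with $v=\nabla\ell_i(0)$, the maximum is at least $|\langle v,a\rangle|+\mu\|a\|^2/2$. The left side is at most $k|\langle v,a\rangle|+k^2\kappa\mu\|a\|^2/2$, so the condition holds again. This covers regularized logistic regression with bounded features.

**Theorem 3.** *Suppose that $P=-P$ and that utilities are concave with $\kappa$-quadratic growth. Let $\tau\in(0,1)$. By drawing $\mathrm{poly}\!\left(n,d,\kappa,\frac1{1-\tau},\log\frac1\delta\right)$ uniform models and solving one convex program of polynomial size, one obtains, with probability at least $1-\delta$, a model $\theta$ that is $\frac{1-\tau}{64\kappa}$-stable and satisfies*
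$$W(\theta)\ge(1-\tau)W(0)+\tau\cdot\mathrm{OPT}.$$

## 3. `Share-Core-Fed`: A Welfare-Aware Algorithm

**Sampling.** Let $a_1,\dots,a_m\in P$ have empirical measure $\hat\lambda$. We call this sample *$\eta$-accurate* if $|\hat\lambda(C)-\lambda(C)|\le\eta$ for each of the following sets $C$:

- intersections of $P$ with at most $n+1$ open or closed halfspaces;
- sets of the form $\{a:u_i(a)>t_i\text{ for all }i\in T\}$;
- sets of the form $\{a:W(a)\ge t\}$.

This family has VC dimension $O(nd\log(n+1))$ (Blumer et al., 1989). So $m=O\big((nd\log(n+1)+\log(1/\delta))/\eta^2\big)$ independent uniform models are $\eta$-accurate with probability at least $1-\delta$ (Talagrand, 1994).

All of these sets are convex. It therefore suffices to sample from a law that is within $\eta/2$ of $\lambda$ on convex sets. For a rational polytope, the random walk of Dyer et al. (1989) on a fine grid provides rational samples of this kind in polynomial time. From now on we assume that the sample is accurate.

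**Shares.** Fix $b\in(0,1/n)$. An *assignment* is a nonnegative matrix $x$ with
$$\sum_j x_{ij}=b\ \text{ for all }i,\qquad \sum_i x_{ij}\le\frac1m\ \text{ for all }j.$$
Row $i$ is the *share* of agent $i$, and $e_i(x)=\frac1b\sum_jx_{ij}u_i(a_j)$ is its average utility. A sample $a_j$ is *saturated* if $\sum_ix_{ij}=1/m$. At least a $1-nb>0$ fraction of the samples are unsaturated.

The algorithm is built on the convex program
$$\max\ W(\theta)\quad\text{subject to}\quad\theta\in P,\quad x\text{ is an assignment},\quad u_i(\theta)\ge e_i(x)\text{ for all }i.\tag{1}$$

> **Algorithm 1** `Share-Core-Fed`
>
> **Parameters:** mixing weight $\tau$, share size $b$, accuracy $\eta$
>
> 1. Draw an $\eta$-accurate sample.
> 2. Solve (1), and let $\theta_1$ be an optimal model.
> 3. Among assignments with $e_i(x)\le u_i(\theta_1)$ for all $i$, find one that minimizes $\sum_ie_i(x)$.
> 4. Let $\theta_0$ be a sample that this assignment does not saturate.
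> 5. Return $\theta=(1-\tau)\theta_0+\tau\theta_1$.

For linear utilities, steps 2 and 3 are linear programs. Each agent needs to send the server only the coefficients of its utility.

**Lemma 1.** *If $\eta\le1/n-b$, every convex combination of core models is feasible in (1) with a suitable assignment. In particular, $W(\theta_1)\ge\mathrm{OPT}$.*

*Proof.* Let $\theta^*$ be in the core, and join agent $i$ to sample $a_j$ when $u_i(a_j)\le u_i(\theta^*)$. The neighborhood of a coalition $T$ has mass
$$\hat\lambda(L_T(\theta^*))\ge|T|/n-\eta\ge|T|b.$$
By the max-flow min-cut theorem, some assignment is supported on these edges. It satisfies $e_i(x)\le u_i(\theta^*)$ for all $i$. The claim follows because the feasible region of (1) is convex. □

### 3.1. Linear Utilities

We need a version of Grünbaum's inequality that interpolates between the mean and the maximum and tolerates a small error.

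**Lemma 2.** *Let $f$ be a nonconstant linear function on a convex body $C\subseteq\mathbb R^d$, with range $[t_-,t_+]$ and mean $E$. Let $F(t)$ be the fraction of $C$ on which $f\le t$. For $\tau\in(0,1]$ and $0\le\xi\le\frac1{d+1}$,*
$$F\big((1-\tau)t_++\tau E-\xi(t_+-t_-)\big)\ \ge\ e^{-\tau}\Big(1+\frac{\tau}{6d}\Big)\big(1-d(d+1)\xi\big).$$

*Proof.* By the Brunn–Minkowski inequality, $H=F^{1/d}$ is concave on $[t_-,t_+]$. If $a$ is uniform in $C$, then $F(f(a))$ is uniform in $[0,1]$. Jensen's inequality gives
$$H(E)\ge\int_0^1u^{1/d}\,du=\frac d{d+1}.$$
Let $t^*=(1-\tau)t_++\tau E$. Since $H(t_+)=1$, concavity gives $H(t^*)\ge1-\tau/(d+1)$.

Contracting $C$ toward a maximizer of $f$ shows that $f\ge t_-+u(t_+-t_-)$ on at least a $(1-u)^d$ fraction of $C$. Integrating over $u\in[0,1]$ yields
$$t^*-t_-\ge E-t_-\ge\frac{t_+-t_-}{d+1}.$$
Using concavity once more,
$$H\big(t^*-\xi(t_+-t_-)\big)\ge\Big(1-\frac\tau{d+1}\Big)\big(1-(d+1)\xi\big).$$

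Raise this to the power $d$. The second factor becomes at least $1-d(d+1)\xi$. For the first, concavity of the logarithm gives
$$d\ln\Big(1-\frac\tau{d+1}\Big)\ge-\tau d\ln\Big(1+\frac1d\Big)\ge-\tau+\frac\tau{6d}.\qquad\square$$

With this lemma we can analyze the algorithm.

*Proof of Theorem 1, part 1.* Run Algorithm 1 with
$$\zeta=\frac{\tau}{21d},\qquad b=\frac{1-\zeta}{n},\qquad\eta=\frac{\tau}{200nd^3}.$$
The running time is as claimed. Lemma 1 applies, and $W\ge0$, so $W(\theta)\ge\tau W(\theta_1)\ge\tau\cdot\mathrm{OPT}$. It remains to prove stability.

**Prices.** Let $x$ be the assignment from step 3. Take an optimal dual solution, with multipliers $\mu_i\ge0$ for the constraints $e_i(x)\le u_i(\theta_1)$, $w_i\in\mathbb R$ for the row sums, and $p_j\ge0$ for the column sums. Define
$$f_i=\frac{1+\mu_i}{b}\,u_i-w_i.$$
Each $f_i$ is linear and induces the same preferences as $u_i$. Dual feasibility and complementary slackness give
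$$f_i(a_j)\ge-p_j,\qquad x_{ij}>0\ \Rightarrow\ f_i(a_j)=-p_j,\qquad p_j>0\ \Rightarrow\ a_j\text{ is saturated}.\tag{2}$$
As $\theta_0$ is unsaturated, its price is zero. Hence $f_i(\theta_0)\ge0$ for every $i$.

**Cells.** Group the agents into classes according to the function $f_i$. Consider a class $J$ whose common function $f_J$ is nonconstant. Its *cell* is the convex set
$$C_J=\{a\in P:\ f_J(a)\le0\text{ and }f_J(a)\le f_k(a)\text{ for all }k\notin J\}.$$
Let $C_J^\circ$ be defined in the same way with strict inequalities. Distinct linear functions agree only on a null set. So $\lambda(C_J\setminus C_J^\circ)=0$, and different cells overlap only in null sets.

Let $\nu_J$ be the measure that puts mass $\sum_{i\in J}x_{ij}$ on $a_j$. Its total mass is $|J|b$, and by (2) it is supported on $C_J$. If $a_j\in C_J^\circ$, then $p_j\ge-f_J(a_j)>0$, so $a_j$ is saturated. Moreover, (2) prevents any agent outside $J$ from holding part of it. Therefore
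$$\hat\lambda|_{C_J^\circ}\ \le\ \nu_J\ \le\ \hat\lambda|_{C_J}.$$
By accuracy, for every $t$,
$$\big|\nu_J(f_J\le t)-\lambda(C_J\cap\{f_J\le t\})\big|\le\eta.\tag{3}$$
Our parameters satisfy $\eta\le\zeta b$. Taking $t$ large in (3) gives
$$\lambda(C_J)\ge|J|b-\eta\ge(1-\zeta)^2|J|/n.$$

**The rank of $\theta$ within a cell.** Let $[t_-,t_+]$ be the range of $f_J$ on $C_J$, and let $E$ be its mean there. Let $\hat E$ be its mean under the normalization of $\nu_J$. By (3), the two normalized distribution functions differ by at most $2\eta/b$. Thus
$$\hat E\ge E-\frac{2\eta}{b}(t_+-t_-).$$

Averaging the constraints $u_i(\theta_1)\ge e_i(x)$, rewritten in terms of $f_J$, over $i\in J$ gives $f_J(\theta_1)\ge\hat E$. We also have $f_J(\theta_0)\ge0\ge t_+$. With $\xi=2\tau\eta/b$, it follows that
$$f_J(\theta)\ge(1-\tau)t_++\tau E-\xi(t_+-t_-).$$
Our parameters satisfy $d(d+1)\xi\le\zeta$, so Lemma 2 yields
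$$\lambda\big(C_J\cap\{f_J\le f_J(\theta)\}\big)\ \ge\ (1-\zeta)^3\Big(1+\frac\tau{6d}\Big)e^{-\tau}\frac{|J|}n\ \ge\ e^{-\tau}\frac{|J|}n.\tag{4}$$
The last step uses $(1-\zeta)^3\ge1-\frac\tau{7d}$ and the inequality $(1-y/7)(1+y/6)\ge1$ for $y\in[0,1]$.

**Coalitions.** Fix a coalition $T$. If some member has a constant utility, then $L_T(\theta)=P$. Otherwise, for each class $J$ that meets $T$, the set in (4) lies in $L_T(\theta)$. These sets are disjoint up to null sets, so
$$\lambda(L_T(\theta))\ge e^{-\tau}\sum_{J:\,J\cap T\ne\emptyset}\frac{|J|}n\ge e^{-\tau}\frac{|T|}n.\qquad\square$$

*Proof of Corollary 1.* The stability argument used only that $\theta_1$ is feasible in (1). Fix any accurate sample, let $\theta_1$ be the given convex combination, and apply Lemma 1 and the argument above with $\tau=1$. □

### 3.2. Concave Utilities

*Proof of Theorem 2, part 1.* Let $\gamma=(1-c)/4$, $b=(1-2\gamma)/n$ and $\eta=\gamma/(2n)$. Find an assignment that minimizes $\sum_ie_i(x)$ with no further constraints. Return the unsaturated sample $\theta$ of highest welfare.

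If $x_{ij}>0$ and $u_i(a_j)>u_i(\theta)$, moving a little of that mass to $\theta$ would lower the objective. So the shares of any coalition $T$ lie in $L_T(\theta)$, and
$$\lambda(L_T(\theta))\ge|T|b-\eta\ge c|T|/n.$$

Contract $P$ by the factor $1-\gamma/d$ toward a maximizer of $W$. Since $W$ is concave and nonnegative, $W\ge\frac\gamma d\max_PW$ on the resulting set, whose measure is at least $1-\gamma$. By accuracy, more than a $1-2\gamma$ fraction of the samples reach this welfare. At least a $2\gamma$ fraction are unsaturated, so one of those reaches it. □

### 3.3. Losses of Quadratic Growth

On a symmetric model set we replace steps 3 and 4 by the choice $\theta_0=0$. The analysis uses the lemma of Borell (1974): if $K\subseteq P$ is convex and symmetric about the origin, with $\lambda(P\setminus K)\le q<1/2$, then
$$\lambda(P\setminus kK)\le q\Big(\frac q{1-q}\Big)^{(k-1)/2}\qquad\text{for all }k\ge1.$$

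*Proof of Theorem 3.* Set $b=\frac1{2n}$ and $\eta=\frac{1-\tau}{16\kappa d^2n}$, and return $\theta=\tau\theta_1$. The welfare bound follows from Lemma 1 and concavity.

Fix a coalition $T$, and write $s=\lambda(L_T(\theta))$ and $t_i=\ell_i(\theta)$. We must show that $s\ge\frac{1-\tau}{64\kappa}\cdot\frac{|T|}n$, so we may assume $s\le1/10$.

Convexity gives $\ell_i(a)+\ell_i(-a)\ge0$, so the set $\{\ell_i<0\}$ has measure at most $1/2$. As $s<1/2$, this forces $t_i>0$ for all $i\in T$. Define
$$g=\max_{i\in T}\ell_i/t_i,\qquad B=\{g<1\}=P\setminus L_T(\theta),\qquad K=B\cap(-B).$$
The set $K$ is convex and symmetric, with $\lambda(P\setminus K)\le2s\le1/5$. Quadratic growth gives $g<\kappa k^2$ on $P\cap kK$ for all $k\ge1$. Borell's lemma then gives $\lambda(g\ge\kappa k^2)\le2s\cdot2^{1-k}$. Hence
$$\int(g-1)_+\,d\lambda\ \le\ (\kappa-1)s+4\kappa s\int_1^\infty k\,2^{1-k}\,dk\ \le\ 16\kappa s.$$

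To transfer this to the sample, we show that $P\subseteq2dK$. Suppose that $a\in P\setminus2dK$. By separation, there is a linear functional $\phi$ with $\phi\le1$ on $K$ and $\phi(a)=2d$. Contract $P\cap\{\phi>0\}$ toward $a$ by the factor $1-\frac1{2d}$. The result lies in $P\setminus K$ and has measure $\frac12(1-\frac1{2d})^d\ge\frac14$, a contradiction.

Thus $g<4\kappa d^2$ on $P$. Applying accuracy to the sets $\{g<t\}$ and integrating over $t$,
$$\int(g-1)_+\,d\hat\lambda\ \le\ 16\kappa s+4\kappa d^2\eta\ =\ 16\kappa s+\frac{1-\tau}{4n}.\tag{5}$$

Now let $x$ be the assignment paired with $\theta_1$ in (1). For $i\in T$, feasibility and convexity give
$$\frac1b\sum_jx_{ij}\ell_i(a_j)\ge\ell_i(\theta_1)\ge t_i/\tau.$$
Therefore
$$\int(g-1)_+\,d\hat\lambda\ \ge\ \sum_{i\in T}\sum_jx_{ij}\Big(\frac{\ell_i(a_j)}{t_i}-1\Big)\ \ge\ |T|b\Big(\frac1\tau-1\Big)\ \ge\ \frac{(1-\tau)|T|}{2n}.$$
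Comparing this with (5) gives $16\kappa s\ge(1-\tau)|T|/(4n)$, as required. □

## 4. Hardness of Crossing the Frontier

Both lower bounds come from one reduction. It builds a version of Example 2 in which any sufficiently stable model of high welfare encodes a solution to a hard problem.

A *Label Cover* instance consists of a bipartite graph $(V,E)$ without isolated vertices, a label set $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge $e=(v,w)$, oriented from left to right. A labeling $\Lambda$ satisfies $e$ if $\pi_e(\Lambda(v))=\Lambda(w)$. For every $\sigma>0$ there is an $R$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\sigma$ fraction of the edges (Arora et al., 1998; Raz, 1998).

**Proposition 1.** *Fix a rational $h\ge0$, an integer $r\ge2$, a number $\tau_0\in[0,1]$, and $c\in(0,1]$ with*
$$c>\exp\big(-h-\tau_0e^{-h}\big).$$
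*Let $\tau(d)=\max\{\tau_0,d^{-1+1/r}\}$. Consider instances on a simplex in which every utility is the minimum of two linear functions, and is linear if $h=0$. If a polynomial-time algorithm returns a $(\tau(d),c)$-approximation on these instances with probability at least $2/3$, then $\mathsf{NP}=\mathsf{RP}$.*

The proof uses only arbitrarily large $d$. Part 2 of Theorem 1 follows by taking $h=0$, $r=2$ and $\tau_0=\tau$. Part 2 of Theorem 2 follows by taking $\tau_0=0$, $r\ge\max\{2,1/\varepsilon\}$ and $h>\ln(1/c)$.

*Proof.* **Constants.** Choose $0<S<e^{-h}$ and a rational $\alpha\in(0,1)$ such that
$$\exp(-h-\tau_0S)<c\alpha^2.\tag{6}$$
Since $\int_0^1(\ln(1/u)-h)_+\,du=e^{-h}$, we can choose $k$ and rationals $\rho_1\ge\dots\ge\rho_k\ge0$ with
$$\rho_j\le(\ln(k/j)-h)_+\qquad\text{and}\qquad\bar\rho:=\frac1k\sum_j\rho_j>S.$$
Let $S'=(S+\bar\rho)/2$, and choose a rational $\sigma>0$ with $2\sigma\rho_1^2\le(1-\alpha)(\bar\rho-S')^2$. Take a Label Cover instance for this $\sigma$. By taking disjoint copies, we may assume that it is as large as we need.

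**Models.** Write $\alpha=\alpha_1/\alpha_2$ with positive integers $\alpha_1,\alpha_2$, and set
$$n=\alpha_2(R+5)k^R|E|,\qquad M=n^4,\qquad d=M^{2r},\qquad\beta=M/d.$$
Write $\tau=\tau(d)$, and note that $\tau\ge M\beta$.

The model set is the simplex with $d+1$ coordinates. One coordinate is called $z$. There is a coordinate $y_{v,a}$ for each vertex $v$ and label $a$, and the remaining coordinates are unused. Put
$$s=\sum_{v,a}y_{v,a},\qquad q_v(a)=|V|\,y_{v,a},\qquad s_v=\sum_aq_v(a).$$
The *tests* are the linear forms $\pm(s_v-s)$ for $v\in V$, and $q_w(\pi_e(a))-q_v(a)$ for $e=(v,w)\in E$ and $a\in[R]$. Each test has absolute value at most $|V|s$.

**Agents.** There are three kinds of agents.

- *Learners.* For each edge $e=(v,w)$ and each function $f:[R]\to[k]$, there are $\alpha_1(R+5)$ agents with raw loss
$$(dz-h)_++\sum_aq_v(a)\,\rho_{f(a)}.$$
This gives $\alpha n$ learners in total.
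- *Auditors.* For each test $g$, there is one agent with raw utility $g+\beta s$.
- *Planners.* The remaining $n_0$ agents have utility $s$. There are at most $(R+4)|E|$ tests, so $n_0\ge1$.

A learner's raw utility is its negated loss. We map the raw utilities of learners and auditors into $[0,\beta/n]$ by increasing affine maps. This preserves their preferences and gives
$$n_0s\le W\le n_0s+\beta.\tag{7}$$
The instance has polynomial size and utilities of the required form.

**Typical models.** Call a model *typical* if $s\le\beta/(2|V|)$. The mean of $s$ is $R|V|/(d+1)$, and $R|V|\le n$. By Markov's inequality, the atypical models have measure at most $2n^2/M=2/n^2$.

At a typical model, each auditor's raw utility lies in $[-\beta,\beta]$, and the sum in each learner's loss lies in $[0,\rho_1\beta]$. We also use that $\lambda(dz\ge t)=(1-t/d)^d$ for $t\in[0,d]$. This is at most $e^{-t}$, and converges to it as $d\to\infty$.

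**A satisfying labeling gives a good core model.** Let $\Lambda$ satisfy all edges. Define $\theta^*$ by $y_{v,\Lambda(v)}=1/|V|$, with all other coordinates zero. Then $s=1$ and every test is nonnegative. We check that $\theta^*$ is in the core by considering three kinds of coalition $T$.

If $T$ contains a planner, then $L_T(\theta^*)=P$.

Suppose that $T$ contains an auditor but no planner. The auditor has raw utility at least $\beta$ at $\theta^*$, so $L_T(\theta^*)$ contains all typical models. Its measure is at least $1-2/n^2\ge(n-1)/n\ge|T|/n$.

Finally, suppose that $T$ consists of learners. Learner $(e,f)$ has loss $\rho_{f(\Lambda(v))}$, and each value of the index $f(\Lambda(v))$ occurs for exactly $\alpha n/k$ learners. Let $j$ be the largest index in $T$, so that $|T|/n\le j\alpha/k$. The set $L_T(\theta^*)$ contains every model with $(dz-h)_+\ge\rho_j$. If $\rho_j=0$, this is all of $P$. Otherwise $h+\rho_j\le\ln(k/j)$, and the set has measure at least $j\alpha/k$ for large $d$.

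Hence $\theta^*$ is in the core, and $\mathrm{OPT}\ge n_0$.

**A good stable model gives a labeling.** Let $\theta$ be $c$-stable with $W(\theta)\ge\tau n_0$. All quantities below are evaluated at $\theta$. By (7), $s\ge\tau(1-1/M)$.

If an auditor had raw utility below $-\beta$, it would strictly prefer every typical model. This contradicts stability, since $2/n^2<c/n$. So every test is at least $-2\beta$. In particular,
$$|s_v-s|\le2\beta\qquad\text{and}\qquad s_v\ge\tau(1-3/M)>0.$$

Define the distributions $\bar q_v=q_v/s_v$, and note that $|q_v(a)-s\bar q_v(a)|\le2\beta$. The edge tests then give
$$\bar q_w(\pi_e(a))\ \ge\ \bar q_v(a)-6\beta/s\ \ge\ \bar q_v(a)-12/M.$$
Label each vertex $v$ independently according to $\bar q_v$, and let $\mathrm{val}(\theta)$ be the expected fraction of satisfied edges. Then
$$\mathrm{val}(\theta)=\mathbb E_{e}\sum_a\bar q_v(a)\,\bar q_w(\pi_e(a))\ \ge\ \mathbb E_{e}\|\bar q_v\|_2^2-12/M.$$

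We claim that $\mathrm{val}(\theta)>\sigma$. Suppose not. Then $\mathbb E_e\|\bar q_v\|_2^2\le2\sigma$ for large $n$. For a uniformly random learner $(e,f)$, let
$$Y=\sum_a\bar q_v(a)\,\rho_{f(a)}.$$
Given $e$, the values $f(a)$ are independent and uniform. So $Y$ has conditional mean $\bar\rho$ and conditional variance at most $\rho_1^2\|\bar q_v\|_2^2$. By Chebyshev's inequality and the choice of $\sigma$, at least an $\alpha$ fraction of the learners have $Y\ge S'$.

Let $T$ be the set of these learners, so that $|T|\ge\alpha^2n$. Each of them has raw loss at least $\tau(1-3/M)S'$ at $\theta$. At any typical model with $dz<h+\tau S$, each has raw loss less than
$$\tau S+\rho_1\beta\ \le\ \tau(S+\rho_1/M)\ <\ \tau(1-3/M)S',$$
where the last inequality holds for large $n$. All members of $T$ strictly prefer these models to $\theta$. By (6), for large $n$,
$$\lambda(L_T(\theta))\le\exp(-h-\tau_0S)+2/n^2<c\alpha^2\le c|T|/n.$$
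This contradicts stability and proves the claim.

**Deciding Label Cover.** Run the assumed algorithm to obtain $\theta$. Accept if $\theta\in P$, all $s_v$ are positive, and $\mathrm{val}(\theta)>\sigma$. These conditions can be checked in polynomial time.

A satisfiable instance is accepted with probability at least $2/3$. If no labeling satisfies more than a $\sigma$ fraction of the edges, we never accept, because $\mathrm{val}(\theta)$ is an average over labelings. Hence $\mathsf{NP}=\mathsf{RP}$. □

## 5. Discussion

For linear utilities, the trade-off between welfare and veto power available to efficient algorithms is exactly $c=e^{-\tau}$. The obstacle is purely computational, since a $(1,1)$-approximation always exists. For convex losses, concavity alone gives no dimension-free welfare guarantee, while symmetry and quadratic growth together do.

Several questions remain. We do not know whether Theorem 3 extends to model sets without symmetry, or whether its dependence on $1-\tau$ and $\kappa$ is optimal. Our hard instances also give different agents utilities with very different ranges inside $[0,1]$. The algorithms apply unchanged if every utility is normalized to have range exactly $[0,1]$, but we have not proved the lower bounds under that restriction.
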